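# Approximating the Least Risk of Exceeding an Exact Budget in Finite Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heger (1994) proposed to judge a policy by the $\alpha$-value of its total discounted cost, the least budget that is exceeded with probability at most $\alpha$, and gave algorithms for $\alpha=0$. For positive risks, the usual approximation methods alter the budget, and their running time grows with the horizon $1/(1-\gamma)$. We show that both drawbacks can be avoided in finite Markov decision processes with known rational data. Let $\rho$ be the least probability of exceeding a given rational budget. Our algorithm finds a randomized policy that exceeds this very budget with probability at most $(1+\delta)(\rho+\beta)$. Its running time is polynomial in $1/\delta$, $\log(1/\beta)$ and the binary length of the data, including the discount factor. To our knowledge, $\rho$ was not previously known to be computable for general rational $\gamma$. For finite stochastic games, we reduce the approximation of $\rho$ to one finite reachability game, in time that also depends polynomially on the horizon.

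## 1 INTRODUCTION

An agent that bears random costs is often required to keep their total within a budget. If it cannot be sure to do so, it should make the probability of an overrun as small as possible. We study this task in a *Markov decision process* (MDP) whose model is known.

There is a finite set $S$ of states, a finite nonempty set $A(i)$ of actions for each state $i$, and a finite set $C$ of nonnegative costs. Action $a$ in state $i$ produces the *outcome* $(j,c)$, a successor state and a cost, with probability $P(j,c\mid i,a)$. A *policy* may randomize and may use all past states, actions and costs. The state and the cost of step $n$ are $I_n$ and $C_n$, and the *return* of policy $\pi$ is

$$R^\pi:=\sum_{n\ge0}\gamma^nC_n .$$

We write $P_i$ for probabilities given $I_0=i$.

Costs, probabilities and the given budget $t$ are rational, and $\gamma=q/p$ with integers $0<q<p$. All are written in binary, and $\ell$ is the length of the input. We put $H:=\lceil1/(1-\gamma)\rceil$ and $D_0:=1+\lceil H\max C\rceil$. Then $\gamma^H\le1/2$ and $0\le R^\pi\le D_0$. The horizon $H$ may be exponential in $\ell$.

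Heger (1994) argued that the expected return is an unreliable guide for such an agent. Among the alternatives he defined the *$\alpha$-value*

$$\hat m_\alpha(\pi,i):=\sup\{r: P_i(R^\pi>r)>\alpha\}.$$

He developed dynamic programming (DP) and a learning rule for $\alpha=0$, the *minimax criterion*, and left algorithms for the other criteria to future work. This paper gives polynomial-time planning algorithms for positive risks, including exponentially small ones. Section 2 explains the difficulties, section 3 states the results, and sections 4 and 5 prove them.

## 2 PROBLEMS OF AN EXACT BUDGET

### 2.1 THE RISK FUNCTION

We call

$$\rho(i,b):=\inf_\pi P_i(R^\pi>b)$$

the *risk* of the *configuration* $(i,b)$. It is nonincreasing in $b$ and equals 1 for $b<0$.

Given $b_0$, the *remaining budget* is defined by $b_{n+1}:=(b_n-C_n)/\gamma$. The return exceeds $b_0$ if and only if the return counted from step $n$ exceeds $b_n$. Conditionally on the first $n$ steps, an overrun therefore has probability at least $\rho(I_n,b_n)$. Hence, for every policy and stopping time $\tau$,

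$$P_i(R^\pi>b_0)\ \ge\ \mathrm E\,[\rho(I_\tau,b_\tau);\ \tau<\infty].\tag{1}$$

If $1/\gamma$ is an integer, only finitely many remaining budgets in $[0,D_0]$ can occur. For other rational $\gamma$ there may be infinitely many (Brázdil et al., 2013).

### 2.2 AN EXAMPLE

The following example simplifies one of Brázdil et al. (2013). Let $\gamma=2/3$. In state 0 the agent may *wait*, which costs 1 and leaves the state unchanged. It may also *gamble*, which costs 0 or 10 with equal probability and leads to an absorbing state without costs.

Waiting forever costs exactly 3, so $\rho(0,3)=0$. With a budget $0\le b<3$ the agent can succeed only by winning a gamble, so $\rho(0,b)=1/2$. An arbitrarily small change of the budget can thus change the risk by a constant. Rounding the budget or cutting off the horizon gives, by itself, no error bound for $\rho$.

### 2.3 THE ROLE OF THE MINIMAX CRITERION

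The critical budget 3 in the example is the minimax value. Heger (1994, theorems 2 and 3) states that the minimax values solve

$$V^*(i)=\min_{a\in A(i)}\ \max_{(j,c):\,P(j,c\mid i,a)>0}\,[c+\gamma V^*(j)],\tag{2}$$

and that a stationary policy of minimizing actions never exceeds $V^*(i)$. Let $\mu$ be the least positive outcome probability.

**Lemma 1** *(a) If $V^*(i)-b>\gamma^nD_0$, then $\rho(i,b)\ge\mu^n$.*

*(b) Under every policy, almost every run with $R^\pi\le b_0$ satisfies $b_n\ge V^*(I_n)$ for some $n$.*

*Proof.* (a) By (2), every action in every state $k$ has a possible outcome with $c+\gamma V^*(j)\ge V^*(k)$. With probability at least $\mu^n$, the first $n$ outcomes are all of this kind. Their discounted cost is then at least $V^*(i)-\gamma^nD_0>b$.

(b) By Lévy's zero-one law, the conditional probability of an overrun tends to 0 on almost every run without overrun. So does $\rho(I_n,b_n)$. Suppose that $g_n:=V^*(I_n)-b_n$ is always positive on such a run. Then $g_n\to0$ by (a). The quantity

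$$\gamma g_{n+1}-g_n=C_n+\gamma V^*(I_{n+1})-V^*(I_n)$$

takes only finitely many values, so it is eventually zero. From then on $g_n$ increases, a contradiction. ∎

Thus $1-\rho$ is the optimal probability of reaching, in finite time, a budget that the minimax policy can guarantee. Since an overrun also becomes visible in finite time, finite-horizon DP approaches $\rho$ from both sides. This shows that $\rho$ is computable, but it gives no useful bound on the running time.

## 3 APPROXIMATION OF THE RISK

Throughout, $1/\delta$ is a positive integer, and $\beta=2^{-m}$ and $\eta=2^{-m'}$ with positive integers $m,m'$. A *controller* is a policy with a description of polynomial length, a memory of polynomially many bits and polynomial computing time per step. It may draw uniform integers from ranges given in binary. Here "polynomial" refers to the parameters of the running time in question.

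**Theorem 1** *Given a finite rational MDP, a state $i$ and a rational budget $t$, one can compute a rational $u$ and a controller $\pi$ with*

$$\rho(i,t)\ \le\ P_i(R^\pi>t)\ \le\ u\ \le\ (1+\delta)\,(\rho(i,t)+\beta).$$

*The algorithm is deterministic, and its running time is polynomial in $\ell$, $1/\delta$ and $\log(1/\beta)$.*

**Theorem 2** *Given a finite rational MDP, one can compute nonincreasing step functions $U_i$ with*

$$\rho(i,b)\ \le\ U_i(b)\ \le\ (1+\delta)\,(\rho(i,b-\eta)+\beta)\qquad(i\in S,\ b\in\mathbb R),$$

*together with controllers that achieve $P_i(R^\pi>b)\le U_i(b)$. The running time is polynomial in $\ell$, $1/\delta$, $\log(1/\beta)$ and $\log(1/\eta)$.*

In a *stochastic game*, the outcome distribution also depends on an action that an adversary selects, simultaneously with the agent, from a finite set. There $\rho(i,t)$ denotes the value of the game in which the adversary maximizes the probability of an overrun.

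**Theorem 3** *Given a finite rational stochastic game, a state $i$ and a rational budget $t$, one can construct a reachability game with $O(|S|\log(1/\beta)/\delta)$ states whose value $u$ satisfies*

$$\rho(i,t)\le u\le(1+\delta)(\rho(i,t)+\beta).$$

*The construction takes time polynomial in $\ell$, $1/\delta$, $\log(1/\beta)$ and $H$. In particular, $\rho(i,t)$ can be computed to any prescribed precision.*

With $\beta\le\delta$, theorem 1 is a fully polynomial scheme with additive error $3\delta$. Since $\beta$ enters only through its logarithm, the theorem also gives a small *relative* error for exponentially small risks. We prove theorem 2 first and then remove its tolerance $\eta$.

## 4 LINEAR PROGRAMMING FOR A BUDGET WITH TOLERANCE

The algorithm begins with a large tolerance and halves it repeatedly. In each stage only a few short intervals of budgets need further work, but the agent may spend exponentially many steps in them. We describe these steps by a flow that conserves only some moments of the budget. Random noise then turns this flow into a policy.

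### 4.1 NOTATION AND TASK OF A STAGE

Put $\varphi:=\rho+\beta$. If $1/\epsilon$ is a positive integer, let

$$\Lambda(\epsilon):=\{2^{-k}(1+j\epsilon):\ 1\le k\le m,\ 0\le j\le1/\epsilon\}.$$

This set has $m/\epsilon+1$ elements, ranging from $\beta$ to 1. Let $\lceil v\rceil_\epsilon$ be its least element that is at least $\min(v,1)$. Then

$$\lceil v\rceil_\epsilon\le(1+\epsilon)\max(v,\beta).\tag{3}$$

There will be $L:=\lceil\log_2(D_0/\eta)\rceil$ stages. Put $\epsilon:=\delta/(4L)$. Let $d$ be the least positive integer for which $T:=H(L+d+4)$ satisfies

$$2^{1-d}(T+1)\le\epsilon\beta.\tag{4}$$

Then $d=O(\log(HL/(\epsilon\beta)))$, which is polynomial.

Let $N$ be the least common denominator of the costs. In this section we multiply all costs and budgets by $\lambda:=16d\,2^LqHN$. The costs become integer multiples of $q$, and the return is at most $D:=\lambda D_0$. For integers $x$ define

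$$f_c(x):=\bigl(q\lfloor x/q\rfloor-c\bigr)/\gamma .$$

This is an integer, and

$$(x-q-c)/\gamma\ \le\ f_c(x)\ \le\ (x-c)/\gamma.\tag{5}$$

A *table* consists of nonincreasing right-continuous step functions $U_i:\mathbb R\to\Lambda(\epsilon)$, with integer breakpoints and $U_i(D)=\beta$. It also names, for every $(i,b)$, a controller with $P_i(R^\pi>b)\le U_i(b)$. In particular, $U_i(b)=1$ for $b<0$. For $\kappa\ge1$, the table has *accuracy* $(w,\kappa)$ if

$$U_i(b)\le\kappa\,\varphi(i,b-w)\qquad\text{for all }i,b.$$

The first table is 1 for $b<D$ and $\beta$ for $b\ge D$, with an arbitrary stationary policy as controller. It has accuracy $(D,1)$. The task of a stage is to pass from accuracy $(w,\kappa)$ to accuracy $(w/2,(1+\epsilon)^2\kappa)$.

Fix a stage, so that $w=D/2^k$ with $0\le k<L$. Put $M:=w/(16d)$. By our choices, $M$ is an integer with

$$q\le(1-\gamma)M\qquad\text{and}\qquad M\gamma^{-T}\ge D.\tag{6}$$

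Call $b$ *critical* for $i$ if $U_i(b+w)<U_i(b)$. At a budget that is not critical, the table needs no tolerance:

$$U_i(b)=U_i(b+w)\le\kappa\,\varphi(i,b).\tag{7}$$

The critical budgets form the intervals $[y-w,y)$, where $y$ is a breakpoint of $U_i$. A *cell* of $i$ is an interval $[sM,(s+1)M)$, $s\in\mathbb Z$, that contains a critical budget. Each state has at most $(16d+1)|\Lambda(\epsilon)|$ cells. Let $Z_i$ be the set of integers in the cells of $i$.

### 4.2 THE LINEAR PROGRAM

Fix a state $i_0$ and the left endpoint $x_0$ of one of its cells. There is a variable $z(i,x,a)\ge0$ for each $i\in S$, $x\in Z_i$ and $a\in A(i)\cup\{\mathrm{stop}\}$. For all integers $x,x'$ define

$$\mathrm{out}_i(x):=\sum_a z(i,x,a),$$

$$\mathrm{in}_j(x'):=\mathbf 1\{(j,x')=(i_0,x_0)\}+\sum_{\substack{i,\,x,\,a\ne\mathrm{stop},\,c\\ f_c(x)=x'}}z(i,x,a)\,P(j,c\mid i,a),$$

where absent variables count as zero. The program minimizes

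$$\sum_i\sum_{x\in Z_i}z(i,x,\mathrm{stop})\,U_i(x)+\sum_i\sum_{x\notin Z_i}\mathrm{in}_i(x)\,U_i(x)\tag{8}$$

subject to $\sum z\le T+1$ and

$$\sum_{x\in J\cap\mathbb Z}x^k\,\bigl(\mathrm{in}_i(x)-\mathrm{out}_i(x)\bigr)=0\tag{9}$$

for every state $i$, every cell $J$ of $i$ and $0\le k<d$. Let $v(i_0,x_0)$ be its value.

**Lemma 2** *The program is feasible, and $v(i_0,x_0)\le\kappa\,\varphi(i_0,x_0-2M)$.*

*Proof.* Run any policy $\pi$ from $i_0$ with the budget $b_0:=x_0-2M$. Put $x_{n+1}:=f_{C_n}(x_n)$ and $e_n:=x_n-b_n$. By (5) and (6),

$$e_{n+1}-M\ \ge\ (e_n-q-\gamma M)/\gamma\ \ge\ (e_n-M)/\gamma.$$

Hence $e_n\ge M\gamma^{-n}$.

Let $\tau$ be the first $n$ with $x_n\notin Z_{I_n}$ or $n=T$. Let $z(i,x,a)$ be the expected number of steps $n<\tau$ with $I_n=i$, $x_n=x$ and action $a$. For $x\in Z_i$, let $z(i,x,\mathrm{stop})$ be the probability that $(I_\tau,x_\tau)=(i,x)$. Then $\mathrm{in}_i=\mathrm{out}_i$ on $Z_i$ and $\sum z\le T+1$. So $z$ is feasible, and its objective value is $\mathrm E\,U_{I_\tau}(x_\tau)$.

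We claim that $U_{I_\tau}(x_\tau)\le\kappa\varphi(I_\tau,b_\tau)$. If $x_\tau\notin Z_{I_\tau}$, this follows from (7) and $x_\tau\ge b_\tau$. Otherwise $\tau=T$. Then either $b_T<0$ and $\varphi(I_T,b_T)\ge1$, or $x_T\ge e_T\ge D$ and $U_{I_T}(x_T)=\beta$. The claim holds in both cases.

By (1), the objective value is at most $\kappa\,(P_{i_0}(R^\pi>b_0)+\beta)$. Now take the infimum over $\pi$. ∎

**Lemma 3** *An optimal solution with polynomially many nonzero entries can be found in polynomial time.*

*Proof.* We use the following consequence of the ellipsoid method (Grötschel, Lovász & Schrijver, 1988, sections 6.4 and 6.5). Suppose a feasible, bounded rational program in nonnegative variables has polynomially many constraints and coefficients of polynomial length. Suppose that, for any rational multipliers of the constraints, a column of least reduced cost can be found in polynomial time. Then an optimal solution of polynomial support can be found in polynomial time.

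Only the search for a column needs an argument. The multipliers of (9) define a polynomial of degree less than $d$ on each cell. Let $h_i$ equal these polynomials on the cells of $i$, and $U_i$ elsewhere. Up to a common additive constant, the reduced costs of stopping and of action $a$ are

$$U_i(x)-h_i(x)\qquad\text{and}\qquad\sum_{j,c}P(j,c\mid i,a)\,h_j(f_c(x))-h_i(x).$$

The first expression is piecewise polynomial in $x$, with polynomially many pieces. In the second, the sum is such a function of $s=\lfloor x/q\rfloor$, because $f_c(x)=ps-c/\gamma$.

Split the integers of each cell into at most $d$ intervals on which $h_i$ is monotone. The sum is constant on each block $\{qs,\dots,qs+q-1\}$. On each interval, the second expression therefore attains its minimum at an endpoint of the interval, at a point $qs$, or at a point $qs+q-1$. In the last two cases it is piecewise polynomial in $s$.

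It remains to minimize polynomially many univariate rational polynomials over intervals of integers. For this it suffices to test the endpoints and the integers next to the real roots of the derivative. These integers, and the intervals of monotonicity, are found in polynomial time by Sturm sequences and bisection. ∎

### 4.3 THE CONTROLLER

A solution of (9) need not be the flow of any policy. Noise repairs this defect. Let $Y$ be the sum of $d$ independent uniform integers from $\{0,\dots,4M-1\}$, and let $K(y):=P(Y=y)$. Then $0\le Y<4dM$, and $K$ has the generating polynomial

$$\left(\frac{1-X^{4M}}{4M(1-X)}\right)^{d}.$$

Expanding it gives

$$K(y)=(4M)^{-d}\sum_{\substack{0\le k\le d\\4Mk\le y}}(-1)^k\binom dk\binom{y-4Mk+d-1}{d-1},$$

so $K(y)$ can be evaluated in polynomial time. We write $*$ for convolution on $\mathbb Z$.

**Lemma 4** *Let $\sigma:\mathbb Z\to\mathbb R$ be supported on $M$ consecutive integers, and let $\sum_xx^k\sigma(x)=0$ for $0\le k<d$. Then $\|\sigma*K\|_1\le2^{-d}\|\sigma\|_1$.*

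*Proof.* After a translation, $\sigma$ is the coefficient sequence of a polynomial of degree less than $M$ that is divisible by $(1-X)^d$. Division by $1-X$ replaces the coefficients by their partial sums, so it multiplies the 1-norm by at most $M$. Thus $\sigma=(1-X)^d\omega$ with $\|\omega\|_1\le M^d\|\sigma\|_1$.

The generating polynomial of $\sigma*K$ is $\omega\,(1-X^{4M})^d/(4M)^d$. Its 1-norm is at most $M^d2^d(4M)^{-d}\|\sigma\|_1$. ∎

Take the optimal solution $z$ from lemma 3, and smooth its inflow and outflow:

$$F_i:=(\mathrm{in}_i\cdot\mathbf 1_{Z_i})*K,\qquad O_i:=\mathrm{out}_i*K.$$

By (9) with $k=0$, the total inflow into the cells equals the total outflow, which is at most $T+1$. Lemma 4, applied to each cell, and (4) give

$$\sum_i\|F_i-O_i\|_1\le2^{1-d}(T+1)\le\epsilon\beta.\tag{10}$$

The controller keeps one integer register $r$ and is shown in figure 1.

> 1. Put $i:=i_0$. Draw $Y$ and put $r:=x_0+Y$.
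> 2. Select $(x,a)$ with probability $z(i,x,a)K(r-x)/\max(F_i(r),O_i(r))$. With the remaining probability, *give up* and follow a fixed stationary policy.
> 3. If $a=\mathrm{stop}$, hand over to the old table's controller for $(i,x)$.
> 4. Execute $a$, observe $(j,c)$ and put $x':=f_c(x)$.
> 5. If $x'\notin Z_j$, hand over to the old table's controller for $(j,x')$.
> 6. Put $r:=x'+(r-x)$ and $i:=j$. Return to line 2.

Figure 1: The controller built from $z$. The selection probabilities in line 2 add up to at most 1. If the denominator is zero, the controller gives up.

**Lemma 5** *This controller satisfies $P_{i_0}(R^\pi>x_0+4dM)\le v(i_0,x_0)+\epsilon\beta$.*

*Proof.* Let $b$ be the remaining budget, initially $x_0+4dM$. We first show that $b\ge r$ whenever line 2 is reached. This holds at the start. A selected $x$ has $r-x\ge0$, and so by (5)

$$\frac{b-c}{\gamma}\ \ge\ \frac{x-c}{\gamma}+\frac{r-x}{\gamma}\ \ge\ x'+(r-x).$$

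The same inequalities show that, on handing over, the remaining budget is at least the budget named to the old controller. An overrun then has conditional probability at most $U_i(x)$ after line 3, and at most $U_j(x')$ after line 5.

Call each execution of line 2 a *round*. Let $\nu_n(i,r)$ be the expected number of rounds, among the first $n$, with state $i$ and register $r$. We prove $\nu_n(i,r)\le F_i(r)$ by induction. The case $n=0$ is trivial. If the bound holds for $n$, the expected number of these rounds that select $(x,a)$ in state $i$ with $r=x+y$ is at most

$$z(i,x,a)K(y).\tag{11}$$

Line 6 preserves the offset $y$. Adding the contribution of the first round, we obtain

$$\nu_{n+1}(j,r)\le\sum_{x'\in Z_j}\mathrm{in}_j(x')K(r-x')=F_j(r).$$

The expected number of rounds is therefore finite, and the controller almost surely hands over or gives up.

Summing (11) over $y$ shows that it hands over in line 3 at $(i,x)$ with probability at most $z(i,x,\mathrm{stop})$. Likewise, it hands over in line 5 at $(j,x')$ with probability at most $\mathrm{in}_j(x')$. The probability of handing over and then overrunning is thus at most the objective value (8).

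Finally, the probability of giving up is at most

$$\sum_{i,r:\,F_i(r)>0}F_i(r)\left(1-\frac{O_i(r)}{\max(F_i(r),O_i(r))}\right)=\sum_{i,r}\bigl(F_i(r)-O_i(r)\bigr)^+,$$

and this is at most $\epsilon\beta$ by (10). ∎

### 4.4 PROOF OF THEOREM 2

Solve the program for every state $i$ and every left endpoint $x_0$ of a cell of $i$. Put

$$U_i'(b):=\min\Bigl(U_i(b),\ \min_{x_0:\ x_0+4dM\le b}\bigl\lceil v(i,x_0)+\epsilon\beta\bigr\rceil_\epsilon\Bigr).$$

By lemma 5, this is a table. To check its accuracy, fix $(i,b)$ and put $b':=b-4dM$. If $b'$ is not critical, (7) gives

$$U'_i(b)\le U_i(b')\le\kappa\varphi(i,b')\le\kappa\varphi(i,b-w/2).$$

If $b'$ is critical, let $x_0$ be the left endpoint of its cell. Then $x_0+4dM\le b$ and $x_0-2M>b-(4d+3)M\ge b-w/2$. Lemma 2, (3) and $\beta\le\kappa\varphi$ give

$$U_i'(b)\le(1+\epsilon)^2\kappa\,\varphi(i,x_0-2M)\le(1+\epsilon)^2\kappa\,\varphi(i,b-w/2).$$

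So the stage fulfils its task. After $L$ stages, the tolerance is $D/2^L\le\lambda\eta$ and the factor is $(1+\epsilon)^{2L}\le e^{\delta/2}\le1+\delta$. Dividing budgets by $\lambda$ gives the inequalities of theorem 2.

Each stage solves polynomially many programs. Numbers do not grow from stage to stage, because table values lie in $\Lambda(\epsilon)$ and breakpoints are integers in $[0,D]$.

The controllers are described jointly by the list of all tables and solutions. The memory holds the register and the index of the solution in use. Control is always handed to an earlier stage, hence at most $L$ times. All requirements on a controller are therefore met. ∎

## 5 EXACT BUDGETS

### 5.1 REMOVAL OF THE TOLERANCE

A monotone function can be approximated by a step function whose number of steps does not depend on $\eta$. We use this to show that, for small $\eta$, the tolerance matters at only a few reachable configurations.

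Let $N'$ be the least common denominator of $t$ and the costs. Put $G:=3m|S|/\delta$, and let $\eta$ be the largest power of two with $\eta\le1/(2N'q^G)$. Then $\log(1/\eta)$ is polynomial in $\ell$, $1/\delta$ and $m$.

Apply theorem 2 with $\delta/3$ in place of $\delta$, and round the resulting functions up into $\Lambda(\delta/3)$. Since $(1+\delta/3)^2\le1+\delta$, we obtain nonincreasing right-continuous step functions with

$$\rho(i,b)\le U_i(b)\le(1+\delta)\,\varphi(i,b-\eta).\tag{12}$$

Altogether they have at most $G$ breakpoints.

Call $(i,b)$ *settled* if $b<0$ or $U_i(b)=U_i(b+\eta)$. A settled configuration satisfies

$$\rho(i,b)\le U_i(b)\le(1+\delta)\,\varphi(i,b).\tag{13}$$

If the initial configuration $(i,t)$ is settled, this proves theorem 1. Assume it is not. The *successors* of a configuration $(k,b)$ are the pairs $(j,(b-c)/\gamma)$, where $(j,c)$ is a possible outcome of an action in $k$. Let $\Gamma$ be the set of configurations that can be reached from $(i,t)$ by a path consisting entirely of unsettled configurations.

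**Lemma 6** *$\Gamma$ has at most $G$ elements, and their budgets are integer multiples of $1/(N'q^G)$.*

*Proof.* If $(j,b)$ is unsettled, then $(b,b+\eta]$ contains a breakpoint of $U_j$. For distinct multiples $b$ of $1/(N'q^G)$, these intervals are disjoint. So at most $G$ unsettled configurations have such a budget.

After $n$ steps, the remaining budget is a multiple of $1/(N'q^n)$. A path of $G$ steps from $(i,t)$ through distinct unsettled configurations would thus give $G+1$ configurations of the kind just counted. Hence every element of $\Gamma$ is reached in fewer than $G$ steps, and both claims follow. ∎

*Proof of theorem 1.* By lemma 6, breadth-first search finds $\Gamma$ and its successors in polynomial time. Every successor outside $\Gamma$ is settled.

Form an MDP on $\Gamma$ and two absorbing states, *failure* and *success*. Transitions within $\Gamma$ are inherited. A transition to a settled $(j,b)$ is redirected to failure with probability $U_j(b)$, and to success otherwise. The least probability $u$ of reaching failure from $(i,t)$, and a stationary policy attaining it, can be computed in polynomial time (Baier & Katoen, 2008, section 10.6).

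Our controller follows this policy while the configuration lies in $\Gamma$. At the first settled configuration it hands over to the controller of theorem 2. On a run that stays in $\Gamma$ forever, the remaining budgets are bounded, so

$$R^\pi=\lim_n\,(t-\gamma^nb_n)=t$$

and there is no overrun. Consequently $P_i(R^\pi>t)\le u$.

Conversely, let $\pi'$ be any policy, and let $\tau$ be the time at which it leaves $\Gamma$. It induces a policy in the finite MDP. By (13) and (1),

$$u\le\mathrm E\,[U_{I_\tau}(b_\tau);\tau<\infty]\le(1+\delta)\bigl(P_i(R^{\pi'}>t)+\beta\bigr).$$

Taking the infimum over $\pi'$ completes the proof. ∎

### 5.2 DECISIONS AGAINST AN ADVERSARY

Lemma 6 uses only monotonicity and arithmetic, so it also applies to games.

*Proof of theorem 3.* For a function $g$ on configurations, let $(Bg)(i,b)$ be the value of the matrix game with entries

$$\sum_{j,c}P(j,c\mid i,a,a')\,g\bigl(j,(b-c)/\gamma\bigr),$$

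where the agent selects $a$ and minimizes. The operator $B$ is monotone, is continuous under pointwise convergence, and commutes with increasing affine maps.

Put $\rho_0:=\mathbf 1\{b<0\}$ and $\rho_{n+1}:=B\rho_n$. Then $\rho_n$ is the value for an overrun within $n$ steps. These functions increase to a fixed point $\rho_\infty$ of $B$. The adversary can secure each $\rho_n$. The agent can play so that $\rho_\infty(I_n,b_n)$ is a supermartingale, and this process equals 1 after an overrun. Hence the game has the value $\rho=\rho_\infty$.

We obtain (12) by rounded value iteration. With $\eta$ from section 5.1, put $n:=H\lceil\log_2(D_0/\eta)\rceil$ and $\epsilon':=\delta/(6n)$. Define

$$W^0:=\max(\rho_0,\beta),\qquad W^{k+1}:=\lceil BW^k\rceil_{\epsilon'}.$$

By induction, $\rho_k\le W^k\le(1+\epsilon')^k(\rho_k+\beta)$.

Each $W^k(i,\cdot)$ is a nonincreasing right-continuous step function with at most $m/\epsilon'$ breakpoints. The breakpoints of $BW^k$ have the form $c+\gamma y$, where $y$ is a breakpoint of $W^k$, so their lengths stay polynomial. Between consecutive breakpoints, one matrix game per state has to be solved. Thus $W^n$ is computed within the stated time.

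Since $\gamma^nD_0\le\eta$, we have $\rho(i,b)\le\rho_n(i,b-\eta)\le\rho(i,b-\eta)$. Also $(1+\epsilon')^n\le1+\delta/3$. Therefore $U_i(b):=\lceil W^n(i,b-\eta)\rceil_{\delta/3}$ satisfies (12).

If $(i,t)$ is settled, a single lottery with failure probability $U_i(t)$ is the required game. Otherwise, construct $\Gamma$ and the finite model as in section 5.1, keeping the actions of both players. The value function $u$ of this reachability game is the limit of iterating $B$ on $\Gamma$ from 0, with the values $U$ held fixed at settled successors. This follows as it did for $\rho_\infty$.

The nonnegative function $(1+\delta)\varphi$ is a fixed point of $B$, and by (13) it dominates $U$ at settled configurations. Hence $u\le(1+\delta)\varphi$. On the other hand, $\rho_0=0$ on $\Gamma$, and $\rho_k\le U$ at settled configurations. Induction gives $\rho_k\le u$ on $\Gamma$ for all $k$, so $\rho\le u$.

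Finally, $u$ is the least nonnegative solution of a finite semialgebraic system. It can be computed to any precision by the decision procedure for real closed fields. ∎

### 5.3 CONSEQUENCES AND LIMITS

**Corollary 1** *In a finite rational MDP, let $\alpha>0$ be rational with $(1+\delta)\alpha<1$. In time polynomial in $\ell$, $1/\delta$, $\log(1/\eta)$ and the binary length of $\alpha$, one can compute a controller $\pi$ with*

$$\hat m_{(1+\delta)\alpha}(\pi,i)\le\inf_{\pi'}\hat m_\alpha(\pi',i)+\eta.$$

*Proof.* Let $V_\alpha$ be the infimum, so that $\rho(i,V_\alpha+\eta/2)\le\alpha$. Apply theorem 2 with $\delta/3$, $\eta/2$ and the largest admissible $\beta\le\delta\alpha/3$. Then $U_i(V_\alpha+\eta)\le(1+\delta)\alpha$. Take the controller for the least $b$ with $U_i(b)\le(1+\delta)\alpha$. ∎

**Corollary 2** *In a finite rational MDP, one can compute a controller with $P_i(R^\pi>t)\le(1+\delta)\rho(i,t)$ in time polynomial in $\ell$, $1/\delta$ and $H$.*

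*Proof.* Fix minimizing actions and maximizing outcomes in (2). They express $V^*(i)$ as the cost of a path followed by a repeated cycle, with at most $|S|$ transitions in all. So $V^*(i)$ is a rational of length polynomial in $\ell$. It is found by $H\cdot\mathrm{poly}(\ell)$ iterations of (2) and rounding with continued fractions (compare Zwick & Paterson, 1996).

If $t\ge V^*(i)$, use the minimax policy. Otherwise $V^*(i)-t\ge2^{-\mathrm{poly}(\ell)}$, and lemma 1(a) gives $\rho(i,t)\ge\mu^n$ with $n=H\cdot\mathrm{poly}(\ell)$. Apply theorem 1 with $\delta/3$ and the largest admissible $\beta\le\delta\mu^n/3$. ∎

Two natural improvements of theorem 1 meet known obstacles.

(a) Suppose the running time were polynomial in $\log(1/\delta)$. Consider a chain of $n$ steps whose step $k$ costs $a_k\gamma^{-k}$ or 0 with equal probability. Its return is a random subset sum, so $\delta=\beta=2^{-n-2}$ would count the solutions of a knapsack inequality. That problem is #P-hard (Dyer & Frieze, 1988).

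(b) Suppose theorem 1 held with $\beta=0$ in time polynomial in $\ell$ and $1/\delta$. By lemma 1(a), testing $u=0$ would decide whether $V^*(i)\le t$. This would solve deterministic discounted games, and hence mean-payoff games, in polynomial time (Brázdil et al., 2013, section 3).

## 6 RELATED WORK

The optimality equation for the risk function was studied by White (1993) and Wu & Lin (1999). Dynamic decompositions of the $\alpha$-value, now usually called value-at-risk, are examined by Hau et al. (2023).

The closest algorithmic work is that of Brázdil et al. (2013). In our terms, they find a policy that exceeds $t+\eta$ with probability at most $\rho(i,t)$, in time exponential in $\log H$ and $\log(1/\eta)$. They also prove that approximating the $\alpha$-value at an exact level is NP-hard. Corollary 1 shows that this hardness disappears when the level may change by a factor $1+\delta$. Randour, Raskin & Sankur (2017) also allow a gap in the budget, and Lu & Yi (2026) truncate the horizon and round the budget.

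Bertrand et al. (2026) analyse exact values of discounted sums, and approximate threshold probabilities in Markov chains by enumerating paths. Theorem 1 gives a polynomial bound and allows control. It does not decide the target discounted-sum problem of Boker, Henzinger & Otop (2015), because the event $R^\pi=t$ is not monotone in $t$.

Several of our tools have antecedents:

- Rounding monotone functions to geometric levels, as in the value iteration of section 5.2, is used by Halman et al. (2009) and Gopalan et al. (2011).
- Linear programs that test flows against polynomials appear in Schweitzer & Seidmann (1985), in dual form, and in Helmes, Röhl & Stockbridge (2001).
- Averaging over shifts is related to Krylov's (2000) method for Bellman equations.
- Matching moments to obtain closeness in total variation is familiar from Daskalakis & Papadimitriou (2015).

What we believe to be new is the halving scheme, its conversion of moment flows into controllers, and the removal of the tolerance by lemma 6.

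## 7 CONCLUSIONS AND FUTURE WORK

In a known finite MDP with rational data, the risk of exceeding a budget can be minimized up to a factor $1+\delta$ and an exponentially small additive term. This requires no change of the budget, and only time polynomial in $1/\delta$ and the length of the input.

The algorithms are planning algorithms, and we give no guarantee for an agent that must learn its model. They rely on the ellipsoid method, and we have not tried to make them practical. We do not know whether the dependence on the horizon can be removed from theorem 3.
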